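# Bequest Motives and the Limits of Institutional Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holdahl and Wu (2023) show that inheritable membership can let conditional cooperators take over a population playing a sequential prisoner's dilemma. Their non-cooperators ignore what they bequeath. We let non-cooperators value descendants with discount factor $\beta$ and assume that mutual cooperation is efficient. We then bound all screening institutions that have no outside funds and observe neither the inside of a match nor family size. None raises the discounted share of conditional cooperators above its initial level.

Suppose also that no agent may earn more than $\kappa$ times the average, where $\kappa$ exceeds the relative payoff of a lone cheater. Then takeover with full cooperation is possible exactly when $\beta$ is below an explicit threshold. Under this cap we determine the least loss of cooperation, including its constant, as the initial share $y_0$ of non-cooperators tends to zero. Above the threshold the loss has order $y_0^a$ with $a<1$. It is attained asymptotically by memberships that expire after order $\log(1/y_0)$ generations.

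## 1 Introduction

Many people cooperate only when they expect others to do so (Fischbacher et al., 2001). Such preferences are hard to sustain when they cannot be observed, because a materialist can copy a conditional cooperator until it pays to stop (Güth and Kliemt, 1998; Ok and Vega-Redondo, 2001; Dekel et al., 2007).

Holdahl and Wu (2023) find a way around this argument. An institution charges for entry to a special zone, and the children of members receive a discount. If the discount and the psychological benefit of cooperating are large enough, conditional cooperators take over from any initial state. The scheme works because the discount counts toward the fitness of a family, while a non-cooperator who considers entering gives it no weight.

How far does this conclusion extend when she does value her heirs? One might hope to repair the scheme with a higher fee, longer family records, lotteries, or rules that change over time. We allow all of these and obtain four results. They assume that mutual cooperation is efficient and that the institution screens but does not monitor.

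First, no institution raises the discounted share of conditional cooperators above its initial level. Second, permanent membership fails against sufficiently patient non-cooperators, whatever the psychological benefit. Under a cap on relative payoffs, it drives the conditional cooperators extinct. Third, under the cap, the patience threshold for this failure is exact. Beyond it the cooperation rate can still tend to one, but only if the ancestors of the living spent a definite fraction of their time not cooperating.

Our fourth and main result gives the least loss of cooperation under the cap, asymptotically as non-cooperators become rare. For patient non-cooperators, a term limit on each family's membership attains it. Our constructions require an institution that can commit to its rules.

The closest earlier work is Holdahl and Wu (2023), which studies one family of fee schemes. We know of no earlier bound covering all hereditary screening institutions. Ao and Wu (2026) use imitation within a generation to show that a commitment technology erodes conditional cooperation. Alger and Weibull (2013) and Wang and Wu (2026) sustain unobservable social preferences through assortative matching and partner choice.

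Three ideas are borrowed. The non-cooperators' objective is a linear version of the dynastic utility of Becker and Barro (1988). The distinction between a population and its ancestors comes from population genetics (Hermisson et al., 2002). Feeding short-lived working lineages from a small protected reserve is how tissues are thought to contain mutant cells (Cairns, 1975; Nowak et al., 2003; Derényi and Szöllősi, 2017). Those tissue models have no incentive constraints. Here the reserve is asymptotically optimal among incentive-compatible institutions.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope. The Appendix contains the proofs.

## 2 The Model

### 2.1 Basic Setup

At date $t=0,1,\dots$ a unit mass of agents consists of $x_t$ conditional cooperators (type $\theta$) and $y_t=1-x_t$ non-cooperators (type $\tau$), with $0<y_0<1$. Types are private. We call the agents of date $0$ *founders*.

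Matched agents play a sequential prisoner's dilemma, and a fair coin decides who moves first. The material payoffs are
$$T=\pi(D,C)>R=\pi(C,C)>P=\pi(D,D)>S=\pi(C,D)\ge0,$$
and we assume $S+T\le 2R$. As in Holdahl and Wu (2023), a $\theta$-type agent maximizes her material payoff plus a benefit $\alpha>T-R$ from mutual cooperation. As player 2 she therefore copies player 1's action. Put
$$g=\tfrac12(T-R),\qquad \eta=g/R .$$
A lone cheater in a cooperating population earns $1+\eta$ times the average.

An *institution* operates as follows. At each date every agent sends a message and receives an *assignment*. The assignment specifies a transfer, the group from which her partner is drawn, and what she is told about that partner. It may instead leave her unmatched, in which case she earns $P$ plus the transfer.

Assignments may be random. Their distribution may depend on the date, public lotteries, the agent's message, and all her ancestors' messages and assignments. Messages and assignments range over countable sets. Transfers sum to at most zero at each date.

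The institution does not monitor. Roles, actions, payoffs and the resulting family sizes are neither recorded nor passed on. An agent's strategy depends only on her type, the date, public lotteries, her family's record and what she sees in her own match.

The special zone of Holdahl and Wu is an institution in this sense. So are rules that depend on the population state, since that state is determined by the date and the public lotteries.

### 2.2 Evolution

Let $F$ be an agent's expected material payoff, including transfers, given her record and the public lotteries. Let $\bar F_t$ be the population average. She has $F/\bar F_t$ children, who inherit her type. This is the dynamic of Holdahl and Wu, written in shares.

On the equilibrium path we require $F\ge0$ and $\bar F_t>0$. Off the path, a negative payoff yields no children. Since $S+T\le2R$ and there are no outside funds, $\bar F_t\le R$.

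Our one change to preferences is that a $\tau$-type agent maximizes the expectation of
$$N_1+\beta N_2+\beta^2N_3+\cdots,\qquad 0<\beta<1,$$
where $N_j$ is her number of descendants $j$ generations later. Holdahl and Wu's non-cooperators correspond to $\beta=0$. Because play is not recorded, a $\tau$-type player 2 still defects.

An *outcome* is an institution together with strategies that are optimal for every agent after every record, given the strategies of all others, including her descendants. The *cooperation rate* $\rho_t\le x_t$ is the mass of agents whose match ends in $(C,C)$. For a sequence $(u_t)$ write
$$\langle u_t\rangle=(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb E u_t ,$$
where the expectation is over the public lotteries.

**Definition 1.** Type $\theta$ *dominates* if $x_t\to1$, and type $\tau$ dominates if $x_t\to0$. The *loss* of an outcome is $L=\langle1-\rho_t\rangle$. An outcome is *$\kappa$-bounded* if $F\le\kappa\bar F_t$ for every agent on the equilibrium path.

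Whenever $\kappa$ appears we assume $\kappa>1+\eta$, and we write
$$\gamma=1+\frac{\eta}{\kappa},\qquad \Delta_\beta=\frac1\gamma=\frac{2\kappa R}{2\kappa R+T-R}.$$

## 3 Analysis

### 3.1 Imitation by a Family

Fix an outcome and a realization of the public lotteries. A *record* $h$ of date $t$ lists a family's messages and assignments through $t$. Its initial segments are $h^0,\dots,h^t=h$.

Let $Q(h)$ be the product of the probabilities of these messages and assignments under the $\theta$-type strategy. Let $f(h)$ be the number of children of a $\theta$-type agent with record $h$. Let $c(h)$ be the probability that her partner plays $C$ when she is player 2, with $c(h)=0$ if she is unmatched. The mass of such agents and the cooperation rate are
$$x(h)=x_0Q(h)\prod_{s<t}f(h^s),\qquad \rho_t=\sum_h x(h)c(h).$$

A $\tau$-type family can follow the $\theta$-type strategy in every respect, except that it defects as player 2. To count its members, define
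$$z(h)=x_0Q(h)\prod_{s<t}\big(f(h^s)+\eta c(h^s)\big)$$
if $t=0$ or $x(h^{t-1})>0$, and $z(h)=0$ otherwise. Let $z_t$ be the sum of $z(h)$ over records of date $t$.

**Lemma 1.** *In every outcome, $\langle y_t\rangle/y_0\ge\langle z_t\rangle/x_0$.*

**Proposition 1.** *In every outcome,*
$$\langle x_t\rangle+\beta\eta y_0\langle\rho_t\rangle\le x_0 .$$

Inheritance can thus move the conditional cooperators' share across dates, but it cannot raise the discounted average. In particular, if $\mathbb Ex_t\ge\frac12$ from date $t_0$ on, then $\beta^{t_0}\le2x_0$.

### 3.2 Permanent Membership

**Proposition 2.** *Suppose that from some fixed date on, every conditional cooperator cooperates mutually, that is, $\rho_t=x_t$ almost surely.*

1. *If from that date on all $\theta$-type agents of a generation have the same payoff, and $\beta>2R/(R+T)$, then $\theta$ dominates with probability zero.*
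2. *If the outcome is $\kappa$-bounded and $\beta\ge\Delta_\beta$, then $\tau$ dominates almost surely.*

Along the path to domination in Holdahl and Wu's Proposition 2, all heirs enter the zone at the same discounted fee. Part 1 rules out such a path for $\beta>2R/(R+T)$, for every fee, every discount and every $\alpha$. With $(T,R,P,S)=(5,3,1,0)$ this means $\beta>3/4$.

The reason is that a cheating family's advantage compounds. Under the cap it grows by a factor of at least $\gamma$ in each generation spent in the zone. When $\beta\gamma\ge1$, permanent membership in a surviving group is worth more to a cheater than any feasible compensation.

### 3.3 Rotating Membership

The institution can stop the compounding by rotating families through the zone.

**Definition 2.** Take a path $(y_t)$ starting at $y_0$, with $y_{t+1}\le\kappa y_t$ and $x_{t+1}\le\kappa x_t$, and put $w_e=x_e-x_{e+1}/\kappa$. In a *rotation scheme* each founder accepts or declines membership, and later agents send no messages.

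- A founder who accepts draws a final date $e$ with probability $w_e\kappa^{-e}/x_0$. She then draws an admission date $b\in\{0,\dots,e+1\}$ from a distribution that may depend on $e$.
- Her family is randomly matched inside the zone at dates $b\le t\le e$ and is unmatched otherwise. Transfers leave its $\theta$-type members with $\kappa\bar F_t$ before $e$ and with $0$ from $e$ on.
- A family that declines is unmatched and receives $(y_{t+1}/y_t)\bar F_t$, or $0$ if $y_t=0$.

Here $\bar F_t=P+(R-P)\rho_t$ and $\rho_t=\sum_{e\ge t}w_e\kappa^{t-e}\Pr(b\le t\mid e)$.

Write $\eta_t=g/\bar F_t$ and $\gamma_t=1+\eta_t/\kappa$. For $t\ge1$ put
$$\zeta_t=\sum_{e\ge t}w_e\kappa^{t-e}\,\mathbb E\Big[\prod_{b\le s<t}\gamma_s\,\Big|\,e\Big]+w_{t-1}\eta_{t-1}\,\mathbb E\Big[\mathbf 1_{b<t}\prod_{b\le s<t-1}\gamma_s\,\Big|\,e=t-1\Big],\tag{1}$$
where the expectations are over $b$.

**Lemma 2.** *Suppose that*
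$$\frac{x_1\bar F_0+\alpha\rho_0}{x_0}\ge\frac{y_1\bar F_0}{y_0},\tag{2}$$
$$\frac1{y_0}\sum_{t\ge1}\beta^ty_t\ge\frac1{x_0}\sum_{t\ge1}\beta^t\zeta_t.\tag{3}$$
*Then the rotation scheme has a $\kappa$-bounded, budget-balanced outcome in which exactly the $\theta$-type founders accept and the shares follow the given path.*

The *ancestral cooperation rate* of a $\theta$-type agent with a record $h$ of date $t\ge1$ is $t^{-1}\sum_{s<t}c(h^s)$.

**Proposition 3.** *Let $0<\varphi\le1$.*

1. *If $\beta\gamma^\varphi\ge1$, then in every $\kappa$-bounded outcome the mass of $\theta$-type agents with ancestral cooperation rate at least $\varphi$ tends to zero almost surely.*
2. *If $\beta\gamma^\varphi<1$, then from every initial state there is a $\kappa$-bounded, budget-balanced outcome in which $\theta$ dominates and $\rho_t\to1$. In it, the ancestral cooperation rate of a randomly drawn agent tends to $\varphi$ in probability. If $\varphi=1$, then $\rho_t=1$ from some date on.*

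By Propositions 2 and 3, a $\kappa$-bounded outcome can combine domination with eventual cooperation by every conditional cooperator if and only if $\beta<\Delta_\beta$. Above the threshold, almost all of the living can still cooperate. The supremum of sustainable ancestral rates, however, is only $\log(1/\beta)/\log\gamma$.

### 3.4 The Least Loss of Cooperation

The scheme behind Proposition 3 may postpone cooperation for a long time. We now ask how much cooperation must be given up. Let $L^*(y_0)$ be the infimum of the loss over all $\kappa$-bounded outcomes.

The key step is to decompose an arbitrary outcome into families that grow at rate $\kappa$ until a date $e$ and then stop. Suppose such a family cooperates at the dates in $A\subseteq\{0,\dots,e\}$, and let $A_t=|A\cap[0,t)|$. Its cost is
$$\psi(e,A)=\sum_{t=0}^e\beta^t\kappa^{t-e}\big(\mathbf 1_{t\notin A}+y_0\gamma^{A_t}\big)+y_0\eta\beta^{e+1}\gamma^{A_e}\mathbf 1_{e\in A}.\tag{4}$$
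This counts the cooperation the family forgoes and the compensation owed to non-cooperators who could imitate it. Put $\psi_e=\min_A\psi(e,A)$.

**Lemma 3.** *For every initial state, every $\kappa$-bounded outcome and every $\varepsilon>0$,*
$$(1+\varepsilon)L\ge(1-\beta)(1-1/\kappa)\sum_{e\ge0}\min\{\psi_e,\varepsilon\beta^e\}.$$

This bound is asymptotically exact. When $\beta\ge\Delta_\beta$, define
$$\mu=\beta\kappa\gamma=\beta(\kappa+\eta)>1,\qquad B=\frac{\mu}{\mu-1}+\beta\eta ,$$
and let $m$ be the least integer with $B(1-1/\gamma)\,y_0\,\mu^m>1$. When $\beta<\Delta_\beta$, put $m=\infty$.

**Proposition 4.** *Fix all parameters other than $y_0$, and let $y_0\to0$.*

1. *If $\beta<\Delta_\beta$, then*
$$L^*(y_0)\sim(1-\beta)\Big(1+\frac{\beta(1+\eta)}{1-\beta\gamma}\Big)y_0 .$$
2. *If $\beta=\Delta_\beta$, then*
$$L^*(y_0)\sim\frac{(1-\beta)\beta(1+\eta)}{\log\kappa}\,y_0\log\frac1{y_0}.$$
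3. *If $\beta>\Delta_\beta$, then*
$$L^*(y_0)\sim\min_{j\in\mathbb N}\big\{\kappa^{-j}+Ky_0(\beta\gamma)^j\big\},\qquad K=\frac{(1-1/\kappa)(1-1/\gamma)B}{\beta\gamma-1}.$$
*The minimum is attained at $j=m$ and has order $y_0^a$, where $a=\log\kappa/\log\mu<1$.*

*In each case, budget-balanced rotation schemes attain the bound asymptotically. In them $\theta$ dominates and no family spends more than $m$ generations in the zone.*

The two terms in part 3 show the trade-off. A longer term shrinks the reserve of families waiting outside, whose mass is about $\kappa^{-j}$. It also raises the compensation due to non-cooperators, which grows like $(\beta\gamma)^j$. With payoffs $(5,3,1,0)$ and $\kappa=3/2$, the threshold is $9/11$, and $\beta=0.95$ gives $a\approx0.73$.

A rotation scheme binds the founder's descendants. Call an institution *voluntary* if every agent may withdraw, after which she and her descendants are unmatched and earn $P$. For patient non-cooperators and a large psychological benefit, this right costs at most a constant factor.

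**Proposition 5.** *If $\beta\ge\Delta_\beta$ and $\alpha>P$, then as $y_0\to0$ there are voluntary, $\kappa$-bounded, budget-balanced outcomes in which $\theta$ dominates and*
$$L\le\Big(\frac{R}{R-\beta P}+o(1)\Big)L^*(y_0).$$

## 4 Conclusion

Hereditary screening favors conditional cooperators through benefits that reach descendants. Once non-cooperators value those benefits, the discounted share of conditional cooperators cannot rise. Under a cap on relative payoffs there is an exact level of patience at which permanent membership for all of them fails. From that level on, a term limit is asymptotically optimal against rare non-cooperators.

The impossibility results and lower bounds use only that conditional cooperators reciprocate, so they also hold if that type values descendants. The constructions keep that type's original preferences, and they exhibit an equilibrium without claiming uniqueness. We have not determined $L^*$ at a fixed initial state, where Proposition 1 and Lemma 3 give only lower bounds.

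## Appendix: Proofs

**Proof of Lemma 1:** Call a $\tau$-type agent an *imitator* if she sends messages and moves first as type $\theta$ does, but defects as player 2. Neither the institution nor her partner can react to the difference. At a record $h$ with $x(h)>0$ she therefore earns $gc(h)$ more than a $\theta$-type agent. Since $\bar F_t\le R$, she has at least $f(h)+\eta c(h)$ children. A family of imitators thus has at least $\mathbb Ez_t/x_0$ expected members at date $t$.

Let $V\ge0$ be a $\tau$-type agent's equilibrium utility before she sends her message, and let $V'$ be that of her child. Let $n$ be her number of children if she imitates. Optimality gives $V\ge\mathbb E[n(1+\beta V')]$ after every record.

Iterate this inequality $k$ times from a founder, drop the nonnegative remainder, and let $k\to\infty$. The founder's utility is then at least $\sum_{t\ge1}\beta^{t-1}\mathbb Ez_t/x_0$. In equilibrium it equals $\sum_{t\ge1}\beta^{t-1}\mathbb Ey_t/y_0$. The claim follows because $z_0=x_0$. *Q.E.D.*

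Since $y_t\le1$, Lemma 1 implies
$$\sum_t\beta^t\,\mathbb Ez_t<\infty.\tag{5}$$
Also, whenever $x(h)>0$,
$$z(h)=x(h)\prod_{s<t}\Big(1+\frac{\eta c(h^s)}{f(h^s)}\Big)\ge x(h).\tag{6}$$

**Proof of Proposition 1:** Summing over records of date $t$ and using (6),
$$z_{t+1}\ge\sum_hx(h)\big(f(h)+\eta c(h)\big)=x_{t+1}+\eta\rho_t.$$
Lemma 1 now gives $x_0(1-\langle x_t\rangle)\ge y_0(\langle x_t\rangle+\beta\eta\langle\rho_t\rangle)$. Rearrange using $x_0+y_0=1$. *Q.E.D.*

**Proof of Proposition 2:** Let $t_0$ be the date in the hypothesis. From $t_0$ on, $c(h)=1$ whenever $x(h)>0$.

In part 1, each $\theta$-type agent of date $s\ge t_0$ has $x_{s+1}/x_s\le1/x_s$ children. By (6),
$$z_t\ge x_t\prod_{t_0\le s<t}(1+\eta x_s).$$
Since $\beta(1+\eta)>1$, we have $\beta^tz_t\to\infty$ on the event $x_t\to1$. By (5) this event is null.

In part 2, $f\le\kappa$ gives $z_t\ge\gamma^{t-t_0}x_t\ge\beta^{t_0-t}x_t$ for $t\ge t_0$. By (5), $\sum_t\mathbb Ex_t<\infty$, so $x_t\to0$ almost surely. *Q.E.D.*

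**Proof of Lemma 2:** Telescoping gives $\sum_{e\ge t}w_e\kappa^{t-e}=x_t$. Hence the probabilities of the final dates sum to one, and the types have the prescribed masses. Total payoffs at date $t$ are $(x_{t+1}+y_{t+1})\bar F_t=P+(R-P)\rho_t$, which is total output. No payoff on the path exceeds $\kappa\bar F_t$.

All partners in the zone have type $\theta$, so $C$ is the best first move for either type. The two sides of (2) are a $\theta$-type founder's utilities from accepting and declining.

A $\tau$-type agent in the zone does best by defecting as player 2. She then has $\kappa+\eta_s=\kappa\gamma_s$ children at a date $s<e$, and $\eta_e$ children at date $e$. Those last children have no offspring. A $\tau$-type founder who accepts therefore has $\zeta_t/x_0$ expected descendants at date $t$, against $y_t/y_0$ if she declines. So (3) is her incentive constraint. *Q.E.D.*

**Proof of Proposition 3:** *Part 1.* Let $v_t$ be the mass in question. For $c\in[0,1]$ and $0<f\le\kappa$,
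$$1+\eta c/f\ge1+(\gamma-1)c\ge\gamma^c.$$
By (6), $z_t\ge\gamma^{\varphi t}v_t\ge\beta^{-t}v_t$. Then (5) gives $\sum_t\mathbb Ev_t<\infty$, so $v_t\to0$ almost surely.

*Part 2.* Fix $y'$ with $y_0<y'<\min\{1,\kappa y_0\}$. Set $y_1=y_0$, set $y_t=y'$ for $2\le t\le t_1$, and set $x_{t+1}=\min\{1,\kappa x_t\}$ for $t\ge t_1$. Let $t_2$ be the first date with $x_t=1$. Choose admission dates as follows.

- If $e=0$, then $b=0$ with probability $\varepsilon$, and $b=1$ otherwise.
- If $1\le e<t_2$, then $b=e+1$.
- If $e\ge t_2$, then $b=\max\{t_2,\lceil(1-\varphi)e\rceil\}$.

Since $y_1=y_0$ and $\rho_0>0$, condition (2) holds strictly. Moreover $\zeta_1\le x_0(1+\varepsilon g/P)$, and $\zeta_t=x_t$ for $2\le t\le t_2$.

An agent outside the zone at a date $t\ge t_2$ has $(1-\varphi)e>t$, and hence $e>t+\varphi t$. So $1-\rho_t\le\kappa^{-\varphi t}$, and $\rho_t=1$ if $\varphi=1$.

Choose $\gamma'>\gamma$ with $\beta(\gamma')^\varphi<1$. If $t_1$ is large, then $\gamma_s\le\gamma'$ for all $s\ge t_2$. For $t>t_2$ and $e\ge t-1$ we have $t-b\le\varphi t+1$. Thus (1) gives
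$$\zeta_t\le(1+g/P)(\gamma')^{\varphi t+1}\qquad(t>t_1),$$
and so $\sum_{t>t_1}\beta^t\zeta_t\to0$ as $t_1\to\infty$. The left side of (3) minus its right side is at least
$$-\frac{\beta\varepsilon g}{P}+\beta^2\Big(\frac{y'}{y_0}-\frac{1-y'}{x_0}\Big)-\frac1{x_0}\sum_{t>t_1}\beta^t\zeta_t .$$
The middle term is a positive constant. Hence (3) holds for small $\varepsilon$ and large $t_1$, and Lemma 2 applies.

For an agent drawn at a date $t\ge t_2$, the difference $e-t$ has a geometric distribution that does not depend on $t$. Her ancestral rate $(t-b)_+/t$ therefore tends to $\varphi$ in probability. *Q.E.D.*

**Proof of Lemma 3:** Fix the public lotteries and consider an auxiliary experiment, with probability $\mathsf P$ and expectation $\mathsf E$. Generate $h^0,h^1,\dots$ according to $Q$. After generating $h^t$, toss two independent coins:

- with probability $c(h^t)$, put $t$ in a set $A$;
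- with probability $1-f(h^t)/\kappa$, stop.

Let $\sigma\le\infty$ be the stopping date. Almost surely every record reached has $x(h)>0$. By construction,
$$x_t=x_0\kappa^t\,\mathsf P(\sigma\ge t),\qquad x_t-\rho_t=x_0\kappa^t\,\mathsf P(\sigma\ge t,\ t\notin A).\tag{7}$$

At a record with values $f$ and $c$, the factor $\kappa\gamma^{\mathbf 1_{t\in A}}\mathbf 1_{\text{continue}}$ has mean $f+\eta cf/\kappa\le f+\eta c$. The quantity $\eta\mathbf 1_{t\in A}\mathbf 1_{\text{stop}}$ has mean $\eta c(1-f/\kappa)$. These two means sum to $f+\eta c$. Use the inequality at dates before $t-1$ and the sum at date $t-1$. This gives
$$z_t\ge x_0\,\mathsf E\Big[\kappa^t\gamma^{A_t}\mathbf 1_{\sigma\ge t}+\eta\kappa^{t-1}\gamma^{A_{t-1}}\mathbf 1_{\sigma=t-1,\ t-1\in A}\Big],\tag{8}$$
with the second term absent at $t=0$.

Put $w_e=x_0\kappa^e\,\mathsf P(\sigma=e)\ge0$. By (7),
$$w_e=x_e-x_{e+1}/\kappa\ge1-1/\kappa-y_e.$$
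Combine (7) and (8), group the terms by the value of $\sigma$, and discard the nonnegative contribution of $\sigma=\infty$. We obtain
$$\sum_t\beta^t(x_t-\rho_t+y_0z_t)\ge\sum_ex_0\kappa^e\,\mathsf E\big[\mathbf 1_{\sigma=e}\,\psi(e,A)\big]\ge\sum_ew_e\psi_e .$$
Each term on the right satisfies
$$w_e\psi_e\ge w_e\min\{\psi_e,\varepsilon\beta^e\}\ge(1-1/\kappa)\min\{\psi_e,\varepsilon\beta^e\}-\varepsilon\beta^ey_e .$$

By Lemma 1,
$$L=\langle x_t-\rho_t\rangle+\langle y_t\rangle\ge\langle x_t-\rho_t+y_0z_t\rangle.$$
Take expectations in the preceding bounds, multiply by $1-\beta$, and use $\langle y_t\rangle\le L$. *Q.E.D.*

**Proof of Proposition 4:** Write $\psi(e,b)$ for $\psi(e,\{b,\dots,e\})$. Let $b_e=(e-m+1)_+$. If $m=\infty$, read $b_e=0$ and $\kappa^{-m}=0$. Define $\hat z_0=1$ and, for $t\ge1$,
$$\hat z_t=(1-1/\kappa)\Big[\sum_{j\ge0}\kappa^{-j}\gamma^{\min\{t,(m-1-j)_+\}}+\eta\gamma^{\min\{t-1,m-1\}}\Big].$$
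This is (1) with $b=b_e$, $w_e=1-1/\kappa$ and $\eta_s=\eta$. Exchanging the order of summation in (4) gives
$$\Psi:=(1-\beta)(1-1/\kappa)\sum_e\psi(e,b_e)=\kappa^{-m}+y_0\langle\hat z_t\rangle.\tag{9}$$
We show that $\Psi$ has the stated asymptotics and that $L^*\sim\Psi$.

*i) Lower bound when $\beta\gamma<1$.* Here $\hat z_t=(1+\eta)\gamma^{t-1}$ for $t\ge1$, so $\Psi$ equals the expression in part 1.

Fix $e$ and $\varepsilon$. The cost $\psi(e,0)$ is proportional to $y_0$, whereas every other set $A$ costs at least a positive constant. For small $y_0$, therefore, $\min\{\psi_e,\varepsilon\beta^e\}=\psi(e,0)$. Keep finitely many terms in Lemma 3 and let $y_0\to0$. Then let the number of terms grow and $\varepsilon\to0$. This yields $\liminf L^*/\Psi\ge1$.

*ii) Lower bound when $\beta\gamma\ge1$.* Since $\kappa>\gamma$, we have $\beta\kappa>1$. Also $m\to\infty$, and $y_0\mu^m$ stays between two positive constants. Take $\varepsilon\le1$.

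If $e\notin A$, then $\psi(e,A)\ge\beta^e$. Suppose $e\in A$, and some $t<e$ has $t\in A$ and $t+1\notin A$. Replace $t$ by $t+1$. This lowers the cost of forgone cooperation because $\beta\kappa>1$. It also lowers $A_{t+1}$ and leaves every other $A_s$ unchanged. Hence
$$\min\{\psi_e,\varepsilon\beta^e\}=\min\Big\{\min_{0\le b\le e}\psi(e,b),\ \varepsilon\beta^e\Big\}.$$

Let $I_b=\sum_{t<b}(\beta\kappa)^t$ and $\chi(e,b)=I_b+By_0\mu^e\gamma^{-b}$. Sum the geometric series in (4) and use $(\beta\kappa)^b=1+(\beta\kappa-1)I_b$. The result is
$$\kappa^e\psi(e,b)=\chi(e,b)+\frac{\mu-\beta\kappa}{\mu-1}\,y_0I_b-\frac{y_0}{\mu-1}.$$
Consequently
$$\chi(e,b)-\frac{y_0}{\mu-1}\le\kappa^e\psi(e,b)\le(1+y_0)\chi(e,b).\tag{10}$$

The difference
$$\chi(e,b+1)-\chi(e,b)=(\beta\kappa)^b\big[1-B(1-1/\gamma)y_0\mu^{e-b}\big]$$
is negative exactly when $e-b\ge m$. So $b_e$ minimizes $\chi(e,\cdot)$. Uniformly in $e$,
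$$(\beta\kappa)^{-e}\chi(e,b_e)\le\frac{(\beta\kappa)^{1-m}}{\beta\kappa-1}+By_0\gamma^{m-1}=O\big((\beta\kappa)^{-m}\big).$$
The truncation at $\varepsilon\beta^e$ is therefore inactive for small $y_0$.

Put $\Phi=(1-\beta)(1-1/\kappa)\sum_e\kappa^{-e}\chi(e,b_e)$. Lemma 3 and (10) give
$$(1+\varepsilon)L^*\ge\Phi-O(y_0),\qquad \Phi-O(y_0)\le\Psi\le(1+y_0)\Phi.\tag{11}$$
Split the sum at $e=m$ and use $\sum_{b\ge1}\kappa^{-b}I_b=1/((1-\beta)(\kappa-1))$. We find
$$\Phi=\kappa^{-m}+(1-1/\kappa)By_0\Big[(1-\beta)\sum_{e<m}(\beta\gamma)^e+\beta(\beta\gamma)^{m-1}\Big].$$

If $\beta\gamma=1$, then $\mu=\kappa$ and $(1-1/\kappa)B=\beta(1+\eta)$. Also $\kappa^{-m}=O(y_0)$ and $m\sim\log(1/y_0)/\log\kappa$. So $\Phi$ has the asymptotics in part 2.

If $\beta\gamma>1$, then $\Phi=\kappa^{-m}+Ky_0(\beta\gamma)^m-O(y_0)$. Raising $j$ by one changes $\kappa^{-j}+Ky_0(\beta\gamma)^j$ by
$$(1-1/\kappa)\kappa^{-j}\big[B(1-1/\gamma)y_0\mu^j-1\big],$$
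so $j=m$ is a minimizer. At $j=m$ both terms have order $\kappa^{-m}$, which has order $y_0^a$.

In both cases $y_0=o(\Phi)$. By (11), $\Psi\sim\Phi$ and $\liminf L^*/\Psi\ge1$.

*iii) Construction.* From its definition, for $t\ge1$,
$$1\le\hat z_t\le\hat z_{t+1}\le\gamma\hat z_t,\qquad \hat z_t\le(1+\eta)\gamma^{\min\{t,m\}-1}.\tag{12}$$
Take $\varepsilon>0$ with $(1+\varepsilon)(1+\eta)<\min\{\kappa,1+\alpha/R\}$. Choose $t_1$ so that
$$(1+\varepsilon)\sum_{t=1}^{t_1}\beta^t\hat z_t\ge(1+\varepsilon/2)\sum_{t\ge1}\beta^t\hat z_t.$$
When $m=\infty$, choose $t_1$ independently of $y_0$. Use the rotation scheme with $b=b_e$ and the path
$$y_t=(1+\varepsilon)y_0\hat z_t\quad(1\le t\le t_1),\qquad y_t=0\quad(t>t_1).$$

Let $\xi=\sup_ty_t+\kappa^{-m}$. If $m=\infty$, then $\xi=O(y_0)$. Otherwise $\xi=O((\beta\kappa)^{-m})$, so $m\xi\to0$. By (12) and $\xi\to0$, the path satisfies Definition 2 for small $y_0$.

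We have $1-\rho_t\le y_t+\kappa^{-m}\le\xi$. Hence $\eta_t$, $\gamma_t$ and $w_e$ exceed $\eta$, $\gamma$ and $1-1/\kappa$ by factors of at most $1+O(\xi)$. If $m<\infty$, each product in (1) has at most $m$ factors. If $m=\infty$, only the factors with $s\le t_1$ differ from $\gamma$. In either case,
$$\zeta_t\le(1+o(1))\hat z_t\quad\text{uniformly in }t.\tag{13}$$

By (13) and the choice of $t_1$, condition (3) holds for small $y_0$. The left side of (2) tends to $R+\alpha$. Its right side is at most $(1+\varepsilon)(1+\eta)R<R+\alpha$. Lemma 2 therefore gives an outcome in which $\theta$ dominates. By (9), its loss is at most
$$\kappa^{-m}+(1+\varepsilon)y_0\langle\hat z_t\rangle\le(1+\varepsilon)\Psi .$$
Let $\varepsilon\to0$. *Q.E.D.*

**Proof of Proposition 5:** Fix $\varepsilon>0$ and $\lambda\in(P/R,1)$, and put $M=(1+\varepsilon)/(1-\beta\lambda)$. Add the right to withdraw to the rotation scheme with $b=b_e$ and the path
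$$y_t=y_0\min\{(1+\eta)\kappa^{t-1},M\hat z_t\}\quad(1\le t\le t_1),\qquad y_{t+1}=\lambda y_t\quad(t\ge t_1).$$
By (12), $\lambda\le y_{t+1}/y_t\le\kappa$ and $y_t\le My_0\hat z_t$ for all $t$. As in the previous proof, the path satisfies Definition 2 for small $y_0$, and (13) holds. Condition (2) holds because $y_1/y_0\le1+\eta$. Also $P/\bar F_t\le\lambda$ at every date.

Nobody gains from withdrawing on the path. A family that declined receives at least $\lambda\bar F_t\ge P$ at every date. A $\theta$-type member receives $\kappa\bar F_t>P$ before her family's final date, and has utility $\alpha>P$ on that date.

Consider a $\tau$-type family that accepts and may withdraw later. In expectation at most $\zeta_t/x_0$ of its members are born inside the scheme at date $t$, where $\zeta_0=x_0$. A member who withdraws has at most $\lambda^j$ descendants $j$ generations later. The family's discounted size is therefore at most
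$$\frac1{1-\beta\lambda}\sum_{t\ge0}\beta^t\frac{\zeta_t}{x_0}\le\frac{1+o(1)}{1-\beta\lambda}\sum_{t\ge0}\beta^t\hat z_t .$$

By (12) and $\kappa>\gamma$, we have $y_t=My_0\hat z_t$ for $t_0\le t\le t_1$, where $t_0$ does not depend on $y_0$. Moreover $\beta^t\hat z_t\ge1-1/\kappa$ for $t<m$, so $\sum_t\beta^t\hat z_t\to\infty$. The dates before $t_0$ are thus negligible. With $t_1$ large enough, declining gives a discounted size of at least $(M-o(1))\sum_t\beta^t\hat z_t$, which is larger than the bound above.

So $\tau$-type founders decline, the budget balances as in Lemma 2, and $y_t\to0$. By (9) the loss is at most $M\Psi$. Let $\varepsilon\to0$ and $\lambda\to P/R$, and use $\Psi\sim L^*$. *Q.E.D.*
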